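# Deciding Equivalence of Tree Adjoining Grammars with One Adjoining Node on the Backbone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tree Adjoining Grammars (TAGs) with at most one adjoining node on the backbone of each auxiliary tree are used to model RNA pseudoknots. An inference algorithm for a subclass of these grammars assumes an oracle for their equivalence. In this paper, we show that equivalence of weighted grammars of this kind is decidable in randomized polynomial time, provided that the yield marks the ends and the foot of each chain of adjoinings. For a single adjoining grammar this amounts to one marked position per string. The result covers stochastic grammars, unambiguous grammars, links, and branching off the backbone. It rests on an extension of the Harju–Karhumäki theorem on multitape automata to any number of strings that grow at both ends.

**Keywords:** Equivalence Problem, Weighted Grammars, TAG, Multitape Automata, RNA modeling.

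## 1. Introduction

The equivalence problem asks whether two grammars generate the same language or, if they carry weights, give every string the same weight. We consider this problem for the TAGs used in RNA modeling. TAGs are due to Joshi *et al.* [10]. Kobayashi and Yokomori [11] and Uemura *et al.* [18] applied a variant with tagged adjoining nodes, TAG², to pseudoknots. Al Seesi, Rajasekaran and Ammar [1] defined the subclass of Linked Single Adjoining grammars, LSA-TAG². They learn it from examples together with the subset and equivalence queries of Angluin [2]. This raises the question of when such queries can be answered, even by a teacher who holds the target grammar.

Two-tape finite automata can be written as single adjoining grammars. Language equivalence is therefore undecidable for ambiguous grammars [7], and inclusion is undecidable even for unambiguous ones [15]. What remains is weighted equivalence. It includes language equivalence of unambiguous grammars and equality of the distributions defined by stochastic grammars.

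The closest earlier result is that of Harju and Karhumäki [8], who decided weighted equivalence of multitape automata. For a fixed number of tapes, Worrell [19] gave a randomized polynomial time algorithm and Arvind *et al.* [3] gave a deterministic one. In these automata each string grows at one end. For Context Free (CF) grammars the problem is a long-standing open one, although linear grammars with a center marker reduce to two-tape automata [4]. Seidl *et al.* [17] decided equivalence of deterministic tree-to-string transducers, where the two outputs being compared come from the same input tree.

A chain of adjoinings builds two strings, one on each side of the foot, and each grows at *both* ends. The method of [8] cancels factors in a division ring, and this cancellation now fails. For example, "prepend $a$ minus append $a$" is a nonzero operator that annihilates every power of $a$.

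In this paper, we prove that weighted equivalence is decidable for any number $r$ of strings growing at both ends. For fixed $r$, a shortest counterexample has polynomial length, independently of the alphabet and the field of weights (Theorem 5.1). We apply this to TAGs with at most one adjoining node on each backbone and any number elsewhere, and we decide equivalence of their marked yields in randomized polynomial time (Theorem 6.1). This class allows the branching TYPE5 trees of [11], which LSA-TAG² excludes. The marks do not reveal how many trees a chain contains or which tree produced which terminal. We do not settle the problem for plain strings from which the marks cannot be recovered.

The proof shows that a least counterexample has a nearly periodic component, which a small automaton can then remove. Several of its tools are borrowed. Variables indexed by position were used in [13] and [19]. We obtain a linear relation by counting dimensions, as Lipshitz did for D-finite series [12], and periodicity from leading terms, as in the study of centralizers in free algebras [6]. The removal step is the product construction of [5]. Branching is handled as for weighted tree automata [16][14].

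Section 2 defines the grammar model, and section 3 gives the algebraic definitions. Section 4 presents the algorithm. Its correctness and its complexity are treated in sections 5 and 6, and section 7 lists open problems.

## 2. Model Definition

A TAG² over a finite nonempty set $\Sigma$ of terminals consists of finitely many initial and auxiliary trees. Each auxiliary tree has a distinguished leaf, its foot, and the path from the root to the foot is its backbone. All other leaves are labeled with a terminal or with the empty word $\varepsilon$. Some internal nodes or feet are tagged. Adjoining an auxiliary tree $\beta$ at a tagged node $\nu$ puts $\beta$ in the place of $\nu$ and hangs the children of $\nu$ from the foot of $\beta$. The tag of $\nu$ is used up.

A derivation starts from an initial tree. At each tagged node, including those introduced later, it either stops or adjoins a tree. A **weighted** grammar gives a rational weight $\mathrm{wt}(\alpha)$ to each initial tree $\alpha$, and rational weights $\mathrm{stop}(\nu)$ and $\mathrm{wt}(\nu,\beta)$ to the choices at $\nu$. The weight of a finite derivation is the product of the weights it uses. In an ordinary TAG², the choices permitted by the non-terminal labels have weight 1 and all others have weight 0.

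**Definition:** A **Backbone Linear** TAG² (BL-TAG²) is a weighted TAG² with the following restrictions:

1) The root of each initial tree is tagged.
2) Each auxiliary tree has at most one tagged node on its backbone.
3) Each auxiliary tree has a terminal leaf or a tagged node off its backbone.

Restriction (1) can always be met by adding a root at which only stopping is allowed. A tagged node that is not on a backbone is called a **site**.

In an LSA-TAG² [1], an initial tree consists of a tagged root and leaves. An auxiliary tree has exactly one tagged node, and all its internal nodes are on the backbone. As in the analysis in [1], we assume that each auxiliary tree has a terminal. Thus, an LSA-TAG² is a BL-TAG² whose only sites are the roots of its initial trees.

**Patterns.** The pattern $\mathrm{pat}(\sigma)$ of a site $\sigma$ is the frontier below $\sigma$, with each maximal subtree rooted at another site replaced by the name of that site. Reading an auxiliary tree $\beta$ in the same way gives
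$$\beta_1\,\beta_2\,(\text{foot})\,\beta_3\,\beta_4 ,$$
where $\beta_2(\text{foot})\beta_3$ is the part dominated by the tagged backbone node, $\mathrm{next}(\beta)$. We call $\beta_1\beta_2\beta_3\beta_4$ the pattern of $\beta$. If the backbone has no tagged node, we set $\beta_2=\beta_3=\varepsilon$ and let $\mathrm{next}(\beta)$ be a dummy node that can only stop, with weight 1.

**Marked yields.** A **domain** is an expression $\langle u\#v\rangle$, where $u$ and $v$ are words whose letters are terminals or smaller domains. Its **depth** is its nesting depth, which is 1 if all its letters are terminals. Its **width** is the largest value of $|uv|$ over itself and the domains inside it.

A derivation assigns a pair of words to each tagged node and a domain to each site:

- If the derivation stops at the node, the pair is $(\varepsilon,\varepsilon)$.
- If it adjoins $\beta$, and $\mathrm{next}(\beta)$ has the pair $(u,v)$, the pair is $(\beta_1u\beta_2,\ \beta_3v\beta_4)$.
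- A site $\sigma$ with the pair $(u,v)$ has the domain $\langle u\,\#\,\mathrm{pat}(\sigma)\,v\rangle$.

In these expressions, each site name is replaced by the domain of that site. The **marked yield** is the domain of the root of the initial tree. Erasing $\langle$, $\#$ and $\rangle$ gives the ordinary yield. For an LSA-TAG², the marked yield is just the yield with one position marked.

Let $G(\delta)$ be the total weight of the derivations with marked yield $\delta$. This sum is finite by restriction (3). Two grammars are **equivalent** if $G_1(\delta)=G_2(\delta)$ for every $\delta$. An ordinary grammar is **unambiguous** if $G(\delta)\le1$ for every $\delta$.

For example, take an initial tree with the single leaf $e$ and, for each terminal $a\ne e$, an auxiliary tree that sends $(u,v)$ to $(au,av)$. The marked yields are $\langle w\#ew\rangle$, which have crossing dependencies. Trees that send $(u,v)$ to $(ua,va)$ give an equivalent grammar that produces the letters in the opposite order.

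**Links.** In a grammar with links, the terminal occurrences of each pattern are partitioned into classes, such as base pairs. In an LSA-TAG², each tree forms one class. Every use of a pattern creates new copies of its classes, so a derivation also defines a partition $\pi$ of the terminal positions of $\delta$. Equivalence **with links** means that the total weights $G_1(\delta,\pi)$ and $G_2(\delta,\pi)$ always agree.

## 3. Preliminaries

Let $K$ be a field and $\Gamma$ a finite alphabet. We write $u(t)$ for the $t$-th letter of a word $u$. Let $M_r$ be the vector space over $K$ whose basis is the set of tuples $w=(w_1,\dots,w_r)$ of words over $\Gamma$. We call the components **strands**. The **support** of $h\in M_r$ is the set of tuples whose coefficient $\mathrm{coef}(h,w)$ is nonzero.

A **move** $\theta=(x_1,y_1,\dots,x_r,y_r)$ is a tuple of $2r$ words. It acts linearly on $M_r$ by
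$$\theta w=(x_1w_1y_1,\ \dots,\ x_rw_ry_r).$$
The move in which all words are empty is the identity.

A **system** with $r$ strands, $n$ states and step size $\kappa\ge1$ consists of a row $\lambda\in K^n$, a column $\gamma\in K^n$, and a matrix $T_\theta\in K^{n\times n}$ for each move whose words have length at most $\kappa$. It defines $F_j\in M_r^n$ and $f_j\in M_r$ by
$$F_0=\gamma\cdot(\varepsilon,\dots,\varepsilon),\qquad F_{j+1}=\sum_\theta T_\theta\,\theta F_j,\qquad f_j=\lambda F_j. \tag{1}$$
The **order** of the system is the least $\ell$ with $f_\ell\neq0$, if there is one. We also describe a system as a graph on its states, where the edge from $i$ to $i'$ carries the operator $\sum_\theta (T_\theta)_{ii'}\,\theta$.

A word is **$q$-thin** if it is accepted by a nondeterministic finite automaton that has at most $q$ states, one initial state, one final state, and at most one accepting path of each length. Every word of length less than $q$ is $q$-thin.

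We use one result from complexity theory [9]. There is a randomized polynomial time test of whether a division-free arithmetic circuit with integer constants computes the zero polynomial. It always accepts a zero circuit, and it rejects any other with probability at least $1/2$. Rational constants are handled by computing a numerator and a denominator at each gate.

## 4. The Equivalence Algorithm

The algorithm accepts two BL-TAG²s, $G_1$ and $G_2$, with $N$ nodes and $k$ sites in total. We assume that every terminal occurs in one of them. Let
$$B=(176N^2)^9 .$$
The algorithm has an evaluate phase and a test phase. The first builds a circuit that parses a symbolic domain of depth $k$ and width less than $B$. The second tests whether the circuit is zero.

### 4.1 The Evaluate Phase

For a domain $\delta$, let $\Phi(\delta)\in\mathbb Q^k$ list, for each site, the total weight of the ways to derive $\delta$ at that site. Then
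$$G_1(\delta)-G_2(\delta)=\omega\,\Phi(\delta).$$
Here the row $\omega$ has entry $\mathrm{wt}(\alpha)$ at the root of each initial tree $\alpha$ of $G_1$, entry $-\mathrm{wt}(\alpha)$ at the root of each initial tree $\alpha$ of $G_2$, and 0 elsewhere.

We represent a letter $x$ by a vector $\mathrm{vec}(x)$ indexed by terminals and sites. For a terminal, it is the corresponding unit vector. For a domain, it is $\Phi(x)$ on the sites and 0 on the terminals. A word is represented by the sequence of the vectors of its letters. For a pattern $p$ and a sequence $X$ of $|p|$ vectors, define
$$\mathrm{match}(p,X)=\prod_t (X_t)_{p(t)} .$$

For a tagged node $\nu$, a site $\sigma$, and sequences of vectors $X$ and $Y$, define
$$P_\nu(X,Y)=\begin{cases}\mathrm{stop}(\nu)&\text{if $X$ and $Y$ are empty,}\\[2pt] \displaystyle\sum_\beta \mathrm{wt}(\nu,\beta)\,\mathrm{match}(\beta_1\beta_2\beta_3\beta_4,\,X'X''Y'Y'')\,P_{\mathrm{next}(\beta)}(X^\circ,Y^\circ)&\text{otherwise,}\end{cases} \tag{2}$$
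$$\Psi_\sigma(X,Y)=\mathrm{match}(\mathrm{pat}(\sigma),Y')\,P_\sigma(X,Y^\circ). \tag{3}$$
In (2), $X=X'X^\circ X''$ and $Y=Y'Y^\circ Y''$, where $X',X'',Y',Y''$ have the lengths of $\beta_1,\beta_2,\beta_3,\beta_4$. In (3), $Y=Y'Y^\circ$ with $|Y'|=|\mathrm{pat}(\sigma)|$. A term is 0 if the sequences are too short to be divided in this way.

These equations restate the definition of the marked yield. With $\Psi=(\Psi_\sigma)_\sigma$, they give
$$\Phi(\langle u\#v\rangle)=\Psi(\mathrm{vec}(u),\mathrm{vec}(v)). \tag{4}$$
Note that $\Psi$ is linear in each vector of $X$ and of $Y$. The evaluate phase applies $\Psi$ to symbolic vectors, one level of nesting at a time, as shown in Box 1.

> **Equivalent**($G_1,G_2$)
> - set $z_{0,1}=\dots=z_{0,k}=0$
> - for $h=1,\dots,k$ and $i=1,\dots,k$
>   - form vectors $X_1,\dots,X_B,Y_1,\dots,Y_B$; each is a linear combination, with new variables as coefficients, of the vectors of the terminals and of $z_{h-1,1},\dots,z_{h-1,k}$ placed on the site coordinates
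>   - set $z_{h,i}=\sum_{s+t<B}\eta_{s,t}\,\Psi(X_1\cdots X_s,\ Y_1\cdots Y_t)$, where $s,t\ge0$ and the $\eta_{s,t}$ are new variables
> - return true if the polynomial $\omega z_{k,1}$ is zero, and false otherwise

**Box 1** The equivalence algorithm

### 4.2 The Test Phase

The polynomial $\omega z_{k,1}$ is never expanded. It is kept as a circuit and given to the test of section 3.

### 4.3 Handling Links

To compare grammars with links, we color the terminals with $Q$ colors, so that the alphabet becomes $\Sigma\times\{1,\dots,Q\}$. In $\mathrm{match}(p,X)$, the factors belonging to a link class $C$ are replaced by
$$\sum_{c=1}^{Q}\ \prod_{t\in C}(X_t)_{(p(t),c)} .$$
Thus, each class must have a single color. The algorithm runs Box 1 with $Q=B$.

## 5. Correctness Proof

In this section, we first bound the order of a system. We then show that this bound makes Box 1 correct.

### 5.1 The Order of a System

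Fix a system with $r\ge1$ strands, $n$ states and step size $\kappa$. Let
$$D=6r\kappa n,\qquad W=D+2\kappa n .$$
Then
$$(W/D)^{2r}=\Big(1+\frac1{3r}\Big)^{2r}<e^{2/3}<2,\qquad 2W+D\le22r\kappa n. \tag{5}$$

A **frame** is a vector $m=(m_1,\dots,m_r)$ of integers with every $m_s\ge2W$. It provides positions $1,\dots,m_s$ for strand $s$, and a commuting variable $\xi_{s,i,a}$ for each strand $s$, position $i$ and letter $a$.

An **offset** is a vector $d=(b_1,c_1,\dots,b_r,c_r)$ with entries in $\{0,\dots,W-1\}$. It is **small** if all its entries are less than $D$. The offset leaves $b_s$ positions free on the left of strand $s$ and $c_s$ positions free on the right. Put $\mathrm{size}(d)=(b_s+c_s)_s$. For $h\in M_r$, define the polynomial
$$h[d]=\sum_w \mathrm{coef}(h,w)\prod_{s=1}^r\prod_{t=1}^{|w_s|}\xi_{s,\,b_s+t,\,w_s(t)},$$
where $w$ ranges over the tuples with length vector $m-\mathrm{size}(d)$.

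The first $W$ and the last $W$ positions of each strand form the **border**. We name a border position by its strand, its side, and its distance from that end of the frame. With these names, the polynomial ring $R$ in the border variables is the same for every frame.

**Lemma 5.1**

Suppose that the system has order $\ell\ge2n$. There are polynomials $g_d\in R$, indexed by the small offsets and not all zero, such that in every frame
$$\sum_d g_d\,f_\ell[d]=0. \tag{6}$$

**Proof:**

For a move $\theta$, let $|\theta|$ be the vector of the lengths of its $2r$ words. If $d$ and $d+|\theta|$ are offsets, then
$$(\theta h)[d]=\chi_{\theta,d}\cdot h[d+|\theta|].$$
Here $\chi_{\theta,d}$ is the monomial that spells each $x_s$ starting at position $b_s+1$ and each $y_s$ ending at position $m_s-c_s$. It belongs to $R$ and depends on neither $h$ nor the frame.

Let $d$ be small and $0\le j\le2n$. We apply this identity and (1) a total of $j$ times. All entries of the offsets stay below $D+2\kappa n=W$. We obtain
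$$f_{t+j}[d]=\sum_{d'}A_{j,d,d'}\,F_t[d']\qquad\text{for all } t\ge0,$$
where $d'$ ranges over all offsets. The rows $A_{j,d,d'}\in R^n$ depend on neither $t$ nor the frame.

For each pair $(j,d)$, these rows together form a vector in $R^{nW^{2r}}$. There are $(2n+1)D^{2r}$ pairs, which is more than $nW^{2r}$ by (5). The vectors are therefore linearly dependent over the field of fractions of $R$. Clearing denominators gives $g_{j,d}\in R$, not all zero, such that
$$\sum_{j,d}g_{j,d}\,f_{t+j}[d]=0$$
for every $t\ge0$ and every frame.

Let $J$ be the largest $j$ for which some $g_{j,d}$ is nonzero, and take $t=\ell-J\ge0$. The terms with $j<J$ vanish because $\ell$ is the order. Thus, (6) holds with $g_d=g_{J,d}$. $\square$

**Lemma 5.2**

Suppose that the system has order $\ell\ge2n$. Then some tuple in the support of $f_\ell$ has a $(22r\kappa n)$-thin strand.

**Proof:**

Order $\mathbb Z^r$ lexicographically, and fix an order on $\Gamma$. Let $\mu$ be the least length vector in the support of $f_\ell$. Among the tuples of the support with length vector $\mu$, let $w$ be the one whose concatenation $w_1\cdots w_r$ is lexicographically first. If some $|w_s|<2W+D$, we are done by (5). Assume that no strand is this short.

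*Choosing the frame.* Take the polynomials $g_d$ of Lemma 5.1. Let $\rho$ be the least value of $\mathrm{size}(d)$ with $g_d\ne0$, and use the frame $m=\mu+\rho$. A nonzero term of (6) must have $\mathrm{size}(d)\ge\rho$ and $m-\mathrm{size}(d)\ge\mu$. The lexicographic order is compatible with addition, so $\mathrm{size}(d)=\rho$. Conversely, every $d$ with $g_d\ne0$ and $\mathrm{size}(d)=\rho$ gives a nonzero term, since both of its factors are nonzero polynomials. In particular, (6) has a nonzero term.

*Comparing leading monomials.* Use the lexicographic monomial order in which $\xi_{s,i,a}$ is larger when $(s,i,a)$ comes earlier. For every $d$ with $\mathrm{size}(d)=\rho$, the leading monomial of $f_\ell[d]$ is the monomial of this same tuple $w$, placed at offset $d$.

The terms of (6) sum to zero, so their largest leading monomial occurs in at least two of them. Let these have offsets $d\ne d'$. The two offsets have the same size, so $b_s\ne b'_s$ for some $s$. We may assume that $b'_s=b_s+p$ with $1\le p<D$.

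The leading monomial of a product is the product of the leading monomials, and $g_d$ and $g_{d'}$ contain only border variables. Comparing the variables outside the border gives
$$w_s(i-b_s)=w_s(i-b'_s)\qquad\text{for }W<i\le m_s-W.$$
If $W<t\le|w_s|-W$, then $i=t+b'_s$ lies in this range, because $|w_s|+b'_s\le m_s$. Hence $w_s(t+p)=w_s(t)$. It follows that $w_s=xyz$, where $|x|=|z|=W$ and $y$ has period $p$ and length at least $D$.

*Building the automaton.* Start with a path that spells $x$. At its end, attach a cycle that spells the first $p$ letters of $y$. At the state of the cycle reached after reading $y$, attach a path that spells $z$ and leads to the final state. This automaton accepts $w_s$ and has $2W+p\le22r\kappa n$ states. An accepting path is determined by the number of times it goes around the cycle, so there is at most one of each length. $\square$

**Lemma 5.3**

Suppose that the system has order $\ell$, and that a tuple $w$ in the support of $f_\ell$ has a $q$-thin strand. Then there is a system with $r-1$ strands, at most $nq^2$ states, step size $\kappa$ and the same order $\ell$, over the field $K(\zeta)$ of rational functions in a new variable.

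**Proof:**

Let the thin strand be $w_s$, and assume that its automaton has exactly $q$ states. Let $H(u)$ be the $q\times q$ matrix that counts the paths labeled $u$ between any two states. Then $H(uv)=H(u)H(v)$. Write $\hat v$ and $\hat\theta$ for a tuple and a move with strand $s$ deleted. Define a linear map $E$ on $M_r$ by
$$E(v)=\zeta^{|v_s|}H(v_s)\otimes\hat v .$$

We obtain $E(\theta v)$ from $E(v)$ by applying $\hat\theta$ to the second factor and the linear map
$$Z\mapsto\zeta^{|x_sy_s|}H(x_s)\,Z\,H(y_s)$$
to the first. Regard $E(F_j)$ as a vector of $nq^2$ elements of $M_{r-1}$ over $K(\zeta)$. These vectors satisfy a recurrence of the form (1), with initial column $\gamma\otimes I$ and step size $\kappa$.

For the output row, apply $\lambda$ and take the matrix entry from the initial state to the final state. Write $\mathrm{acc}(u)$ for this entry of $H(u)$. The new system has the outputs
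$$f'_j=\sum_v\mathrm{coef}(f_j,v)\,\zeta^{|v_s|}\,\mathrm{acc}(v_s)\,\hat v .$$
Thus, $f'_j=0$ for $j<\ell$.

The coefficient of $\hat w$ in $f'_\ell$ is a polynomial in $\zeta$. There is exactly one accepting path of length $|w_s|$, and it spells $w_s$. Hence the coefficient of $\zeta^{|w_s|}$ in this polynomial is $\mathrm{coef}(f_\ell,w)\ne0$. $\square$

**Theorem 5.1**

Consider a system over any field and any finite alphabet, with $r\ge1$ strands, $n$ states and step size $\kappa$. If $f_j=0$ for all $j<(22r\kappa n)^{3^r}$, then $f_j=0$ for all $j$.

**Proof:**

Let $C=22r\kappa$. We prove by induction on $i\le r$, over all fields, that a system with $i$ strands, $n$ states, step size $\kappa$ and order $\ell$ satisfies
$$\ell<(Cn)^{3^i}/C .$$

*Base case:* If $i=0$, then $f_j=\lambda T^j\gamma$ for a single $n\times n$ matrix $T$. The Cayley–Hamilton theorem gives $\ell<n$.

*Induction step:* Let $i\ge1$. The claim is immediate if $\ell<2n$. Otherwise, Lemmas 5.2 and 5.3 give a system with $i-1$ strands, order $\ell$, and $n'\le n(Cn)^2$ states. Since $Cn'\le(Cn)^3$, the induction hypothesis gives
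$$\ell<(Cn')^{3^{i-1}}/C\le(Cn)^{3^i}/C .\qquad\square$$

**Note:** Consider grammars with rational weights whose rules have the forms $S(\varepsilon,\dots,\varepsilon)$ and
$$S(x_1w_1y_1,\dots,x_rw_ry_r)\leftarrow S'(w_1,\dots,w_r),$$
where each rule of the second form adds at least one letter. Represent a rule that adds $i$ letters by its move followed by $i-1$ identity moves. The difference of two such grammars then becomes a system in which $f_j$ collects the tuples of total length $j$. Thus, Theorem 5.1 decides their equivalence for every $r$. Multitape automata are the case in which every $y_s$ is empty.

### 5.2 From Systems to Grammars

Let $V_h\subseteq\mathbb Q^k$ be the span of the vectors $\Phi(\delta)$ over all domains of depth at most $h$. In particular, $V_0=0$.

**Lemma 5.4**

Let $\Gamma$ consist of the terminals and finitely many domains of depth at most $h$ whose vectors $\Phi$ span $V_h$. Then $V_{h+1}$ is spanned by the vectors $\Phi(\langle u\#v\rangle)$ with $u,v\in\Gamma^*$ and $|uv|<B$.

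**Proof:**

By (4) and the multilinearity of $\Psi$, the vectors with $u,v\in\Gamma^*$ of unrestricted length span $V_{h+1}$. It suffices to show that a linear form $L$ that vanishes on those with $|uv|<B$ vanishes on all of them.

We build a system with two strands over $\Gamma$. It has a state for each tagged node and one for the dummy node. The column $\gamma$ holds the stopping weights at these states and 0 at all other states. We add two kinds of paths.

*Paths for auxiliary trees.* Suppose that the pattern of $\beta$ has $i$ symbols. By restriction (3), $i\ge1$. From each tagged node $\nu$, add a path of $i$ edges to $\mathrm{next}(\beta)$. Its $i-1$ inner states belong to $\beta$ and are shared by all $\nu$. Its first edge carries the operator
$$\mathrm{wt}(\nu,\beta)\sum\mathrm{match}\big(\beta_1\beta_2\beta_3\beta_4,\mathrm{vec}(x_1y_1x_2y_2)\big)\cdot(x_1,y_1,x_2,y_2),$$
summed over the words over $\Gamma$ with the lengths of $\beta_1,\dots,\beta_4$. Its other edges are also shared, and each carries the identity.

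*Paths for sites.* For each site $\sigma$, add a new start state and a path of $|\mathrm{pat}(\sigma)|+1$ edges from it to $\sigma$. The first edge carries
$$\sum_{|x|=|\mathrm{pat}(\sigma)|}\mathrm{match}\big(\mathrm{pat}(\sigma),\mathrm{vec}(x)\big)\cdot(\varepsilon,\varepsilon,x,\varepsilon),$$
and the others carry the identity.

The row $\lambda$ holds the coefficients of $L$ at the start states and 0 elsewhere.

By (2) and induction on $j$, the entry of $F_j$ at $\nu$ is
$$\sum_{|uv|=j}P_\nu(\mathrm{vec}(u),\mathrm{vec}(v))\cdot(u,v).$$
By (3) and (4), we therefore have $f_0=0$ and
$$f_{j+1}=\sum_{|uv|=j}L\big(\Phi(\langle u\#v\rangle)\big)\cdot(u,v).$$

The patterns have at most $N$ symbols in total. Hence the system has step size $N$ and at most $(N+1)+k+N\le4N$ states. The bound of Theorem 5.1 is then at most $(22\cdot2\cdot N\cdot4N)^9=B$. By the choice of $L$, $f_j=0$ for all $j\le B$, so every $f_j$ is zero. $\square$

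**Theorem 5.2**

If $G_1$ and $G_2$ are not equivalent, they differ on a domain of depth at most $k$ and width less than $B$. The polynomial $\omega z_{k,1}$ of Box 1 is zero if and only if the grammars are equivalent.

**Proof:**

By Lemma 5.4 and induction, $V_h$ is spanned by the vectors of at most $k$ domains of depth at most $h$ and width less than $B$. If $V_h=V_{h+1}$, the same $\Gamma$ can be used at both levels, so $V_{h+1}=V_{h+2}$. The dimension is at most $k$, so $V_k$ contains every $\Phi(\delta)$. Thus, the grammars are equivalent exactly when $\omega$ vanishes on $V_k$. This proves the first statement.

For any rational values of the variables in Box 1, multilinearity and induction give $z_{h,i}\in V_h$. Hence the polynomial is zero for equivalent grammars.

Conversely, suppose that the variables of the earlier levels have been chosen so that $z_{h-1,1},\dots,z_{h-1,k}$ span $V_{h-1}$. Suppose also that each of these vectors is zero or the vector of a domain of depth at most $h-1$. By setting the new variables to 0 or 1, we can make each $z_{h,i}$, independently, equal to zero or to any one of the spanning vectors in Lemma 5.4. The supposition therefore carries over to level $h$. At the last level, $z_{k,1}$ can be made equal to any vector of a spanning set of $V_k$. For inequivalent grammars, one of these choices gives $\omega z_{k,1}\ne0$. $\square$

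**Lemma 5.5**

Theorem 5.2 also holds for equivalence with links, when Box 1 is modified as in section 4.3.

**Proof:**

The proofs of Lemma 5.4 and Theorem 5.2 use only the lengths of the patterns and the multilinearity of match. They therefore apply to the colored grammars, with the same $k$ and $B$, for every number $Q$ of colors.

Let $\Delta(\delta,\pi)=G_1(\delta,\pi)-G_2(\delta,\pi)$. On a coloring of $\delta$, the colored grammars differ by the sum of $\Delta(\delta,\pi)$ over the partitions $\pi$ whose classes each have a single color. In particular, a colored difference on $\delta$ implies a linked difference on $\delta$.

Conversely, suppose that there is a linked difference on $\delta$, and that $\delta$ has width at most $Q$. Choose $\pi$ with $\Delta(\delta,\pi)\ne0$ such that $\Delta(\delta,\cdot)$ vanishes on every proper refinement of $\pi$. In any derivation, each link class lies among the letters of a single occurrence of a domain. Give each class of $\pi$ one color, using different colors for classes in the same occurrence. Every derivable partition that agrees with this coloring refines $\pi$. Hence the colored difference equals $\Delta(\delta,\pi)\ne0$.

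Thus, any linked difference gives a colored difference for some $Q$. By Theorem 5.2, there is then a colored difference, and so a linked difference, of depth at most $k$ and width less than $B$. By the previous paragraph, $B$ colors suffice to detect it. $\square$

## 6. Time Complexity

**Evaluate Phase:** For one vector $z_{h,i}$, equation (2) is needed only on pairs consisting of an interval of $X_1\cdots X_B$ and an interval of $Y_1\cdots Y_B$. There are $O(B^4)$ such pairs. Each requires $O(N^2B)$ gates, including the sums over colors. There are $k^2$ vectors, so the circuit has $O(N^4B^5)$ gates. Its constants are $0$, $\pm1$ and the given weights.

**Test Phase:** The test takes time polynomial in the size of the circuit and its constants.

Together with Theorem 5.2 and Lemma 5.5, this proves our main result.

**Theorem 6.1**

Equivalence of BL-TAG²s with rational weights, with or without links, is decidable and belongs to coRP.

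Since $B=O(N^{18})$, the degree of the running time is very large, and we do not claim that the algorithm is practical.

For LSA-TAG²s, the algorithm can also return a counterexample of length less than $B$. All marked yields have depth 1, so it suffices to test $\omega z_{1,1}$. This polynomial is multilinear and has one monomial for each short counterexample, colored if links are compared. We set each variable in turn to zero if the polynomial remains nonzero, repeating each test to make the total error small. Every surviving variable occurs in every surviving monomial, so exactly one monomial remains.

The mark can be dropped whenever the data determine it.

**Corollary 6.1**

For weighted LSA-TAG²s, equality of the total weights on each of the following objects can be decided in coRP:

a. Derived tree skeletons, that is, derived trees without non-terminal labels, with or without links.

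b. Strings with links, provided that the terminal string of each initial tree is nonempty and is not the terminal string of an auxiliary tree of either grammar.

c. Plain strings, provided that some terminal begins every initial tree and occurs nowhere else in either grammar.

**Proof:**

For (a), give each internal node of each elementary tree an opening bracket as its first child and a closing bracket as its last child. These are new terminals, each in a link class of its own. The yield now encodes the skeleton, and $\#$ stands just before the last opening bracket. For (b), $\#$ stands just before the only link class that spells the string of an initial tree. For (c), it stands just before the special terminal.

In each case, the object and the marked yield determine each other by a rule common to both grammars. Theorem 6.1 applies. $\square$

The bound on counterexamples also allows inference without subset or equivalence queries.

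**Corollary 6.2**

Given the alphabet and a bound $N\ge|\Sigma|$ on the number of nodes, an unambiguous LSA-TAG² can be identified up to equivalence in time $2^{N^{O(1)}}$, using only membership queries on marked strings.

**Proof:**

Query all marked strings of length less than $(176(2N)^2)^9$. Enumerate the ordinary LSA-TAG²s with at most $N$ nodes, and use (2) and (3) to count their derivations of these strings. Output the first grammar whose counts equal the answers. The target passes this test, and any grammar that passes it is equivalent to the target by Theorem 5.2. $\square$

## 7. Conclusion

We have shown that weighted equivalence is decidable for any number of strings growing at both ends, with counterexamples of polynomial length when the number of strings is fixed. A dimension count gives a relation among shifted copies of the first nonzero output. Its leading monomials force one strand to be nearly periodic, and a small automaton removes that strand. For TAGs with one adjoining node on each backbone, this gives a randomized polynomial time equivalence test on marked yields, with links and with branching off the backbone.

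Three problems remain open.

- Deciding weighted equivalence of LSA-TAG²s on plain strings when the position of the foot is unknown. Lemma 5.1 needs every strand to have known ends.
- Allowing two tagged nodes on a backbone. This contains the equivalence problem for weighted CF grammars.
- Reducing the exponent $3^r$ in Theorem 5.1, and finding a deterministic polynomial time test for LSA-TAG²s.
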